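\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}

\title{When Botnets Need No Coins: Shannon Entropy and Deterministic Asynchronous Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
Unsynchronized agents can attain the optimal guesswork exponent by guessing at random, and randomization has been regarded as essential to this. We determine what it is worth when the guesses of each single agent arrive in order, which an agent can enforce by waiting for each answer. Consider $k$ agents with distinct identifiers, and any known password distribution on a finite set with no mass above $1/2$ and Shannon entropy $H$, in nats. Let $\sR$ and $\sD$ be the optimal expected numbers of guesses of randomized and of deterministic attacks, under the worst interleaving fixed in advance. We prove that, for every $\epsilon>0$,
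\[
\max\{\sR,\;k(H-4)\}\le \sD\le(1+\epsilon)\big(\sqrt{\sR}+\sqrt{kH}\big)^2+C_\epsilon .
\]
Hence removing the randomness does not even change the leading constant when $kH\ll\sR$, while in a very large botnet the cost per agent is the Shannon entropy, to within four guesses. The same bounds hold for randomized agents facing a scheduler that reads their pending guesses but does not know the password. We extend the result to all moments, up to constant factors, and find for i.i.d.\ strings the exact exponent at every exponential botnet size. We also construct explicit lists which attain these exponents for all moments at once, including in attacks on $U$ out of a fixed number $V$ of independent, identically distributed passwords.
\end{abstract}

\section{Introduction}\label{sec:intro}

A botnet lets an attacker spread a password search over many machines, but takes away control over the order in which the guesses arrive. Bots run at different speeds, stall, and disappear, and none of them knows what the others have tried. Salamatian, Huleihel, Beirami, Cohen and M\'edard \cite{SHBCM} modeled this by a min-max game, in which the agents fix their strategies and the guesses are then delivered in the worst order. For i.i.d.\ passwords, they showed that independent random guesses from a tilted distribution reach the guesswork exponent of a synchronized attack.

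They also examined two deterministic strategies. If all agents follow the optimal list, each guess can be repeated once per agent. If the agents divide the list among themselves, a slow agent holds up its whole share. They attributed both failures to determinism, and concluded that randomization is what makes asynchronous attacks work.

This leaves two questions. The first is whether some other deterministic strategy can do well. The second is whether the guarantee for random guesses survives an active defense. That guarantee assumes that the order is chosen before the guesses are drawn. A server, however, can read the queries in its queue and choose which to answer first. It can answer the wasteful ones and leave the promising ones waiting. If it does so without consulting the password, its behavior reveals nothing about the password.

We show that the two questions have the same answer. The cost of determinism, and the damage done by such a server, both grow with the number of agents $k$, as anticipated in \cite{SHBCM} for the former. However, the loss in the expected number of guesses is additive, and is of the order of $k$ times the \emph{Shannon} entropy of the password. Shannon entropy is known to be a poor measure of guessing effort \cite{Massey}, so its role here is unexpected. For an i.i.d.\ password of length $n$, the loss is linear in $n$ per agent, whereas the guesswork is exponential in $n$.

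Our model rests on the following assumptions.
\begin{enumerate}
\item The password has a known distribution on a finite set, and no password has probability above $1/2$. A product structure is assumed only when we compute exponents.
\item There are $k$ agents. Each knows $k$ and its own identifier, and they do not communicate during the attack.
\item The guesses of any one agent arrive in the order in which it makes them. Guesses of different agents are interleaved arbitrarily, and some agents may be stalled forever.
\item The interleaving does not depend on the password.
\end{enumerate}
The third assumption is the order-preserving variant mentioned in \cite[Sec.~III]{SHBCM}. It costs the attacker no guesses, since a bot can wait for an answer before sending its next query. It is also needed. If an infinite deterministic list can be reordered freely, as in the main model of \cite{SHBCM}, then arbitrarily many copies of one guess can be delivered first. Our results therefore do not conflict with the theorems of that paper.

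\textbf{Related Work:} Guesswork was introduced by Massey \cite{Massey} and related to R\'enyi entropy by Arikan \cite{Arikan}. Its large deviations were studied in \cite{ArikanMerhav,ChristiansenDuffy}, and synchronized attacks on several accounts in \cite{Multi}. Memoryless guessers were analyzed by Bozta\c{s} \cite{Boztas}. Following \cite{SHBCM}, Merhav and Cohen \cite{MerhavCohen} gave efficient universal asynchronous strategies, and Kuzuoka \cite{Kuzuoka} allowed distortion. These asynchronous strategies are randomized, and are analyzed under an order that is independent of the guesses.

Parallel search by non-communicating randomized searchers, which have equal speeds and may crash, was studied in \cite{FKR,KormanRodeh}. Searchers with identifiers were considered in \cite{Dobrev}. The starting point of our Lemma~\ref{lem:decouple}, that the cost of a strategy depends only on the separate probabilities of missing each item, is also used in \cite{KormanRodeh}.

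The closest results against adaptive schedulers concern the Write-All problem, in which $k$ processors with shared memory must perform all of $N$ tasks. There, $\Omega(N+k\log k)$ work is necessary for $k\le N$ \cite{BKRS}, and this is tight up to polylogarithmic factors \cite{ABGG}. Fixing good deterministic lists by a union bound over the scheduler's options goes back to Anderson and Woll \cite{AndersonWoll}. Explicit lists for that problem were given in \cite{KMS}, and lists with small overlap for disconnected processors in \cite{MRS}. These works place no probability distribution on the tasks. Finally, the principle that a strong enough adaptive adversary cancels the benefit of randomization is familiar from online algorithms \cite{BenDavid}.

\textbf{Main Contributions:} Under the assumptions above, Theorem~\ref{thm:main} determines the optimal deterministic cost in terms of the optimal randomized cost and the entropy. As the entropy grows, its two bounds are within a factor $4+o(1)$, and they agree asymptotically whenever one of the two terms dominates. Theorem~\ref{thm:moments} treats every moment, up to constant factors. For i.i.d.\ passwords it gives the exact exponential botnet size above which randomization starts to matter. The lists behind these two theorems come from an existence proof. Theorem~\ref{thm:explicit} gives explicit lists that use only the ranking of the $N$ passwords, at the price of a factor $\exp(O((\log\log N)^3))$. With them we obtain the exponents of the asynchronous $U$-out-of-$V$ attack, posed as future work in \cite{SHBCM}, for a fixed number of independent passwords from the same memoryless source.

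Section~\ref{sec:notation} defines the model. Section~\ref{sec:attack} deals with the number of guesses, and Section~\ref{sec:budget} with the probability of failure under a budget and with the explicit lists.

\section{Notation and Background}\label{sec:notation}

Logarithms are natural unless a base is shown, and $[x]_+=\max\{x,0\}$. We label the passwords by rank. Thus $X$ takes values in $\cX=\{1,\dots,N\}$, with probabilities
\[
\tfrac12\ge p_1\ge p_2\ge\dots\ge p_N>0,
\]
and the optimal synchronized attack makes exactly $X$ guesses. We write $P(\cV)=\sum_{x\in\cV}p_x$, and $F(t)=\Pr\{X>t\}$ for real $t\ge0$. The Shannon entropy is $H=\sum_xp_x\log(1/p_x)$, so $H\ge\log2$. We shall often use the decreasing function
\begin{equation}\label{eq:mu}
\mu(u)=\sum_{y\in\cX}\frac{p_y}{u+p_y},\qquad u\ge0 .
\end{equation}

In the \emph{i.i.d.\ setting}, the password is a string of $n$ independent letters with a fixed distribution $P_Y$, which has full support on a finite alphabet $\cY$ with $|\cY|\ge2$. There are $k=\lceil e^{nr}\rceil$ agents, where $r\ge0$ is fixed, and $n\to\infty$. The R\'enyi entropy of order $\alpha$ of a letter is $H_\alpha(Y)$. The notation $a_n\doteq b_n$ means that $n^{-1}\log(a_n/b_n)\to0$.

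\noindent\textbf{Strategies and Schedules:} A deterministic strategy gives each agent $a\in\{1,\dots,k\}$ a \emph{list}, that is, an infinite sequence in $\cX$. A randomized strategy is a joint distribution of $k$ lists, independent of $X$. In particular, shared randomness is allowed. A \emph{schedule} is an infinite sequence of agents. At each step the named agent delivers its \emph{pending} guess, which is the first undelivered entry of its list. We let $G(x)$ be the first step at which $x$ is delivered. An \emph{adaptive scheduler} chooses the next agent after seeing the past guesses and all $k$ pending guesses. It may use coins, but it does not see $X$.

For $\rho>0$ we define three min-max values:
\begin{align*}
\sR_\rho&=\inf_{\text{randomized}}\ \sup_{\text{schedules}}\ \bE\{G(X)^\rho\},\\
\sA_\rho&=\inf_{\text{randomized}}\ \sup_{\text{adaptive schedulers}}\ \bE\{G(X)^\rho\},\\
\sD_\rho&=\inf_{\text{deterministic}}\ \sup_{\text{schedules}}\ \bE\{G(X)^\rho\}.
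\end{align*}
Against deterministic lists, an adaptive scheduler produces a fixed schedule for each value of its coins. Therefore
\begin{equation}\label{eq:chain}
\bE\{X^\rho\}\le\sR_\rho\le\sA_\rho\le\sD_\rho .
\end{equation}
The strategy of \cite{SHBCM} draws all guesses independently, with probabilities proportional to $p_x^{1/(1+\rho)}$. Under any fixed schedule $G(x)$ is then geometric, which gives
\begin{equation}\label{eq:iid}
\sR_\rho\le C_\rho\Big(\sum_xp_x^{1/(1+\rho)}\Big)^{1+\rho},\qquad C_1=1 .
\end{equation}
In the i.i.d.\ setting, both this bound and $\bE\{X^\rho\}$ have exponent $\rho H_{1/(1+\rho)}(Y)$ \cite{Arikan}.

For given lists and $\cV\subseteq\cX$, let $\tau_a(\cV)$ be the number of entries of list $a$ that precede its first entry in $\cV$, or $\infty$ if it has no such entry. Put $\tau(\cV)=\sum_a\tau_a(\cV)$. As long as no element of $\cV$ has been delivered, at most $\tau(\cV)$ guesses have been delivered.

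\section{Deterministic Asynchronous Attack}\label{sec:attack}

Our main result concerns the expected number of guesses.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every distribution with $p_1\le1/2$ and every number $k\ge1$ of agents,
\[
\max\{\sR_1,\;k(H-4)\}\le\sA_1\le\sD_1\le(1+\epsilon)\big(\sqrt{\sR_1}+\sqrt{kH}\big)^2+C_\epsilon .
\]
\end{theorem}

For a general moment, the place of the entropy is taken by
\[
\Psi_\rho=\sum_{t\ge1}t^{\rho-2}F(t),\qquad\text{which satisfies }\Psi_\rho\ge F(1)\ge\tfrac12 .
\]

\begin{theorem}\label{thm:moments}
For all $\rho,\epsilon>0$ there are positive constants $c_\rho$ and $C_{\rho,\epsilon}$ such that, for every distribution with $p_1\le1/2$ and every $k\ge1$,
\[
\max\{\sR_\rho,\;c_\rho k^\rho\Psi_\rho\}\le\sA_\rho\le\sD_\rho\le(1+\epsilon)\sR_\rho+C_{\rho,\epsilon}k^\rho\Psi_\rho .
\]
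\end{theorem}

Let us read Theorem~\ref{thm:main} at its two extremes. Along any sequence of instances with $kH/\sR_1\to0$, it gives $\sD_1/\sR_1\to1$. For a uniform password this covers every $k=o(N/\log N)$. If instead the distribution is fixed and $k\to\infty$, then $\sR_1$ stays bounded by \eqref{eq:iid}, and
\begin{equation}\label{eq:slope}
H-4\le\liminf_{k\to\infty}\frac{\sA_1}{k}\le\limsup_{k\to\infty}\frac{\sD_1}{k}\le H .
\end{equation}
This is a one-shot operational meaning for the entropy in nats, in a game which only counts guesses. In between, the two theorems together show that $\sA_1$ and $\sD_1$ are always within absolute constant factors of $\sR_1+kH$.

We begin with the lower bounds. A \emph{priority scheduler} draws a number $\xi_y$ for every possible guess $y$, and always delivers a pending guess with the largest number. When it first delivers a guess whose number is at most $u$, all pending guesses have numbers at most $u$. Hence
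\begin{equation}\label{eq:priority}
G(x)>\tau(\{y:\xi_y\le u\})\qquad\text{whenever }\xi_x\le u .
\end{equation}
To reach the entropy, the law of $\xi_y$ is tuned to $p_y$. The aim is that guessing a likely password early should gain an agent, to first order, exactly as much as it loses by being blocked later.

\begin{lemma}[Converse]\label{lem:converse}
There is a priority scheduler, depending only on the password distribution, under which every randomized strategy has $\bE\{G(X)\}\ge k(H-4)$.
\end{lemma}

\begin{proof}
Since $\mu(0)=N>1>\mu(1)$, there is $u_0\in(0,1)$ with $\mu(u_0)=1$. On $[0,u_0]$ define
\[
\beta_y(u)=\frac{p_y}{u+p_y},\qquad f=\frac1\mu,\qquad \nu=\sum_y\beta_y^2,\qquad h_y=f\,(1-\beta_y).
\]
Each $h_y$ is smooth and increasing, with $h_y(0)=0$ and $h_y(u_0)<1$. Let the $\xi_y$ be independent, with $\Pr\{\xi_y\le u\}=h_y(u)$ for $u\le u_0$ and the remaining mass at $1$. Note that
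\begin{equation}\label{eq:ph}
p_yh_y=uf\beta_y,\qquad\text{and so}\qquad\sum_yp_yh_y=u .
\end{equation}

Fix $j\ge1$ and a set $\cS$ with $|\cS|\le j$. Put $m=\sum_{x\notin\cS}p_xh_x$ and $b=f\sum_{y\in\cS}\beta_y\in[0,1]$. By independence,
\begin{equation}\label{eq:survive}
\Pr\Big\{\xi_X<\min_{y\in\cS}\xi_y\Big\}\ge\int_0^{u_0}m'(u)\prod_{y\in\cS}\big(1-h_y(u)\big)\,du .
\end{equation}
We bound the two factors. First, $1-h_y=1-f+f\beta_y\ge(1-f)(1+f\beta_y)$, so the product is at least $(1-f)^j(1+b)$. Second, $u\beta_y'=-\beta_y(1-\beta_y)$ and $uf'=f^2\sum_y\beta_y(1-\beta_y)\le f$. Thus
\[
(uf\beta_y)'\le2f\beta_y-f\beta_y(1-\beta_y)=f\beta_y+f\beta_y^2,
\]
and \eqref{eq:ph} gives $m'\ge1-b-f\nu$. We also have $m'\ge0$, and $b^2\le jf^2\nu$ by the Cauchy--Schwarz inequality. The integrand in \eqref{eq:survive} is therefore at least
\[
(1-f)^j(1+b)(1-b-f\nu)\ge(1-f)^j\big(1-jf^2\nu-2f\nu\big).
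\]
The right side no longer depends on $\cS$. Its sum over $j\ge1$ is
\[
\frac{1-f}{f}-3(1-f)\nu\ge\mu-1-3\nu .
\]

Now condition on the lists, fix an agent $a$, and let $\cS$ be the set of its first $j$ entries. The event in \eqref{eq:survive} then says that $\tau_a(\{y:\xi_y\le\xi_X\})\ge j$. Summing over $j$,
\[
\bE\big\{\tau_a(\{y:\xi_y\le\xi_X\})\big\}\ge\int_0^{u_0}(\mu-1)\,du-3\int_0^{u_0}\nu\,du .
\]
Because $\mu\le1$ on $[u_0,1]$, the first integral is at least
\[
\int_0^1(\mu-1)\,du=\sum_yp_y\log\frac{1+p_y}{p_y}-1\ge H-1 .
\]
The second is at most $\sum_y\int_0^\infty p_y^2(u+p_y)^{-2}du=1$. Sum over the agents and apply \eqref{eq:priority}.
\end{proof}

For the tails, uniform priorities suffice. We state the bound for several accounts, in which case a guess is a pair consisting of an account and a password. Only the case $d=1$ is needed in this section.

\begin{lemma}[Converse for the tails]\label{lem:tail}
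Suppose that $d$ of the accounts have independent passwords distributed as $X$. Use the priority scheduler with independent numbers uniform on $[0,1]$. For every randomized strategy and every integer $t\ge1$, the probability that none of these $d$ passwords is found within $kt/4$ guesses is at least
\[
\frac12\Big(\frac{F(2dt-1)}{4t}\Big)^d .
\]
\end{lemma}

\begin{proof}
Condition on the lists. Call a guess popular if it is among the first $t$ entries of more than $k/(2d)$ lists. At most $2dt-1$ guesses are popular. So with probability at least $(F(2dt-1)/(4t))^d$, all $d$ correct guesses are unpopular and have numbers at most $1/(4t)$. Condition on such passwords and numbers.

At least $k/2$ agents have no correct guess among their first $t$ entries. For each of them, the probability that one of these entries has a number at most $1/(4t)$ is at most $1/4$. By Markov's inequality, with probability at least $1/2$ this occurs for at most half of these agents. In that case $\tau(\{y:\xi_y\le1/(4t)\})\ge kt/4$, and \eqref{eq:priority} applies.
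\end{proof}

We turn to achievability. It is not enough to fix the coins of a good randomized strategy, because the events that different passwords are missed may be strongly dependent. We will make these events independent, after which all schedules can be handled at once except for a sparse set of passwords. A second family of lists limits the time over which this argument must hold. A third finds the sparse set, and it is there that the entropy appears.

Fix $\rho>0$ and $\epsilon\in(0,1/4)$. Below, $c$ and $c_0$ are absolute constants, while $C$ depends only on $\rho$ and $\epsilon$ and may change from line to line. Let
\[
K=\lceil\epsilon^2k\rceil,\qquad\text{so that}\qquad K\le k\le K/\epsilon^2,\qquad\sqrt{kK}\le\epsilon k+\frac1{2\epsilon}.
\]
Split $\cX$ into the blocks $\cB_0=\cX\cap[1,K]$ and $\cB_j=\cX\cap(2^{j-1}K,2^jK]$, $j\ge1$. Call a set $\cV$ \emph{sparse} if $|\cV\cap\cB_j|\le K/j^3$ for all $j\ge1$. A set of at most $M$ elements has at most $(eM/v)^v$ subsets of size at most $v$, for real $0<v\le M$. The number of sparse sets is thus at most
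\begin{equation}\label{eq:count}
2^K\prod_{j\ge1}(e\,j^32^j)^{K/j^3}\le e^{c_0K}.
\end{equation}

\begin{lemma}[Sparse sets]\label{lem:sparse}
There are lists, each containing every password, such that every nonempty sparse set $\cV$ satisfies
\[
\tau(\cV)\le k\mu_\cV+c\sqrt{kK}\,(1+\mu_\cV),\qquad\text{where}\quad\mu_\cV=\sum_{y\notin\cV}\frac{p_y}{P(\cV)+p_y}.
\]
\end{lemma}

\begin{proof}
Let each agent independently sample the passwords from $P$ without replacement, and continue arbitrarily once they are exhausted. Equivalently, it sorts them by increasing $\omega_y/p_y$, where the $\omega_y$ are independent unit exponentials. The minimum over $\cV$ equals $\omega/P(\cV)$, with $\omega$ a unit exponential. Put $w_y=p_y/P(\cV)$. Given $\omega$, the passwords $y\notin\cV$ precede $\cV$ independently, with probabilities
\[
1-e^{-w_y\omega}\le\min\{1,w_y\omega\}\le(1+\omega)\frac{w_y}{1+w_y}.
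\]
The left side has mean $w_y/(1+w_y)$, so $\bE\{\tau_a(\cV)\}=\mu_\cV$. Let $Z_a=\tau_a(\cV)/(1+\mu_\cV)$. Using $e^s-1\le2s$ for $0\le s\le1/4$, we get
\[
\bE\{e^{Z_a/4}\}\le\bE\{e^{(1+\omega)/2}\}=2\sqrt e<4 .
\]
For $0<s\le1/4$, comparing power series gives $e^{sZ_a}\le1+sZ_a+16s^2e^{Z_a/4}$. Hence $\bE\{e^{sZ_a}\}\le\exp(s\bE\{Z_a\}+64s^2)$. With $s=\frac14\sqrt{K/k}$,
\[
\Pr\Big\{\sum_a(Z_a-\bE\{Z_a\})>c\sqrt{kK}\Big\}\le e^{4K-cK/4}.
\]
Take $c=4(c_0+5)$ and apply the union bound with \eqref{eq:count}.
\end{proof}

\begin{lemma}[Dense sets]\label{lem:dense}
Let $T_j=(2\epsilon^{-2}+8)j^52^jK$. There are lists such that $\tau(\cV)\le T_j$ for every $j\ge1$ and every $\cV\subseteq\cB_j$ with $|\cV|>K/j^3$.
\end{lemma}

\begin{proof}
Draw all entries independently from a distribution $Q$ with $Q(x)\ge1/(j^22^jK)$ on $\cB_j$ for each $j\ge1$. This is possible because $\sum_j1/(2j^2)<1$. It suffices to treat sets of size $v=\lfloor K/j^3\rfloor+1$. The variable $Q(\cV)\tau_a(\cV)$ is stochastically dominated by a unit exponential, so $\bE\{e^{Q(\cV)\tau_a(\cV)/2}\}\le2$. Since $k\le j^3v/\epsilon^2$,
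\[
\Pr\{\tau(\cV)>T_j\}\le2^ke^{-(\epsilon^{-2}+4)j^3v}\le e^{-4j^3v}.
\]
There are at most $(e\,j^32^j)^v\le e^{2j^3v}$ such sets in $\cB_j$, and $\sum_je^{-2j^3}<1$.
\end{proof}

Put $L_j=\lceil(T_j+k)/\epsilon\rceil+1$, so that $L_j\le Cj^52^jK$.

\begin{lemma}[Decoupling]\label{lem:decouple}
There are an integer $j_0\ge0$, depending only on $\rho$ and $\epsilon$, and deterministic lists with the following property. For every schedule there is a function $\tilde G:\cX\to\{1,2,\dots,\infty\}$ such that $G(x)\le(1+\epsilon)\tilde G(x)+Ck$ for all $x$, and
\begin{equation}\label{eq:decouple}
\sum_{j>j_0}\sum_{x\in\cB_j}p_x\min\{\tilde G(x),L_j\}^\rho\le(1+4\epsilon)\sR_\rho .
\end{equation}
\end{lemma}

\begin{proof}
Take a randomized strategy whose cost is at most $(1+\epsilon)\sR_\rho$ under every schedule. Let $Z_a(x)$ be the first position of $x$ in list $a$, or $\infty$ if there is none, and let $Z(x)=(Z_1(x),\dots,Z_k(x))$. Draw vectors $\tilde Z(x)$ with the same laws as the $Z(x)$, but \emph{independently over $x$}. The new list $a$ consists of the passwords with finite $\tilde Z_a(x)$, in nondecreasing order of $\tilde Z_a(x)$, followed by arbitrary guesses.

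A sum $S$ of independent $[0,1]$-valued variables satisfies $\bE\{(1+\epsilon)^S\}\le e^{\epsilon\bE\{S\}}$. With $\eta=(1+\epsilon)\log(1+\epsilon)-\epsilon>0$, this gives
\begin{equation}\label{eq:chernoff}
\bE\big\{(1+\epsilon)^{S-(1+\epsilon)s}\big\}\le e^{-\eta s}\qquad\text{for every }s\ge\bE\{S\}.
\end{equation}
We use this to select a realization with two properties.

First, let $n_a(i)=|\{x:\tilde Z_a(x)\le i\}|$, whose mean is at most $i$, and let
\[
b_a=\max_{i\ge0}\big(n_a(i)-(1+\epsilon)i\big)\ge0 .
\]
By \eqref{eq:chernoff}, $\bE\{(1+\epsilon)^{b_a}\}\le\sum_{i\ge0}e^{-\eta i}$, so $\bE\{b_a\}\le C$. Hence, with probability at least $3/4$,
\begin{equation}\label{eq:backlog}
\sum_ab_a\le Ck .
\end{equation}

Second, for a vector $z$ of $k$ nonnegative integers with sum $|z|$, let
\[
S_j(z)=\sum_{x\in\cB_j}p_x\mathbf 1\{\tilde Z(x)>z\},\qquad \bar S_j(z)=\sum_{x\in\cB_j}p_x\Pr\{Z(x)>z\},
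\]
where the inequalities hold in every coordinate. Let $q_j$ be the largest probability in $\cB_j$; empty blocks are ignored. By \eqref{eq:chernoff}, $S_j(z)$ exceeds $(1+\epsilon)\bar S_j(z)+wq_j$ with probability at most $(1+\epsilon)^{-w}$. The number of $z$ with $|z|\le L_j$ is at most $(e(1+L_j/k))^k\le e^{CjK}$. Taking $w$ to be a large enough multiple of $jK$, we have with probability at least $3/4$
\begin{equation}\label{eq:uniform}
S_j(z)\le(1+\epsilon)\bar S_j(z)+CjKq_j\qquad\text{for all }j\ge1,\ |z|\le L_j .
\end{equation}
Fix a realization that satisfies \eqref{eq:backlog} and \eqref{eq:uniform}.

Consider any schedule for the new lists. If agent $a$ has delivered $s_a(t)$ guesses after $t$ steps, set
\[
z_a(t)=\Big\lfloor\frac{[s_a(t)-b_a]_+}{1+\epsilon}\Big\rfloor .
\]
Then $n_a(z_a(t))\le s_a(t)$, so every $x$ with $\tilde Z_a(x)\le z_a(t)$ has been delivered. Also $|z(t)|\ge t/(1+\epsilon)-Ck$, by \eqref{eq:backlog}. Each step either leaves $z(t)$ unchanged or raises one coordinate by one. Its successive values $z^0,z^1,\dots$, with $|z^i|=i$, are thus the delivery counts of another fixed schedule. Let $\tilde G(x)$ be the first $i$ for which $\tilde Z(x)>z^i$ fails. The bound on $G(x)$ follows.

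Write $\Delta_i=(i+1)^\rho-i^\rho$. By \eqref{eq:uniform},
\[
\sum_{x\in\cB_j}p_x\min\{\tilde G(x),L_j\}^\rho=\sum_{0\le i<L_j}\Delta_iS_j(z^i)\le(1+\epsilon)\sum_{i\ge0}\Delta_i\bar S_j(z^i)+CjKq_jL_j^\rho .
\]
The sum $\sum_j\sum_i\Delta_i\bar S_j(z^i)$ is at most the cost of the original strategy under the fixed schedule $(z^i)$, and hence at most $(1+\epsilon)\sR_\rho$. For the error term, note that
\[
\sR_\rho\ge\bE\{X^\rho\}\ge q_j\sum_{x\le2^{j-1}K}x^\rho\ge q_j\frac{(2^{j-1}K)^{1+\rho}}{1+\rho}.
\]
Therefore $CjKq_jL_j^\rho\le Cj^{1+5\rho}2^{-j}\sR_\rho$. Choose $j_0$ so that these bounds sum to at most $\epsilon\sR_\rho$ over $j>j_0$. Since $(1+\epsilon)^2+\epsilon\le1+4\epsilon$, we obtain \eqref{eq:decouple}.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:moments}]
\emph{Lower bounds.} Those of Theorem~\ref{thm:main} are \eqref{eq:chain} and Lemma~\ref{lem:converse}. For Theorem~\ref{thm:moments}, Lemma~\ref{lem:tail} with $d=1$ gives
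\[
\sA_\rho\ge\Big(\frac k4\Big)^\rho\sum_{t\ge1}\big(t^\rho-(t-1)^\rho\big)\frac{F(2t-1)}{8t}\ge c_\rho k^\rho\Psi_\rho .
\]
In the last step, the $t$-th term is compared with the terms $2t-1$ and $2t$ of $\Psi_\rho$.

\emph{The lists.} Choose $\theta_1,\theta_3\ge\epsilon$ and $\theta_2=\epsilon$ with sum $1$. Each agent merges its lists from Lemmas~\ref{lem:sparse}, \ref{lem:dense} and \ref{lem:decouple} at the rates $\theta_1,\theta_2,\theta_3$, as in Lemma~\ref{lem:merge} of the appendix. Fix a schedule. For $i=2,3$, the first $t$ guesses include at least $\theta_it-k$ from the $i$-th family, so a schedule is induced on that family. Some agent is scheduled infinitely often, so all $G(x)$ are finite.

Let $\cW$ consist of $\cB_0$ and, for each $j\ge1$, the $\lfloor K/j^3\rfloor$ passwords of $\cB_j$ that are found last (all of $\cB_j$ if it is smaller). This set depends on the schedule, but it is always sparse.

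\emph{Passwords outside $\cW$.} Let $x\in\cB_j\setminus\cW$. After $G(x)-1$ steps, more than $K/j^3$ passwords of $\cB_j$ are undelivered. Lemma~\ref{lem:dense} gives $\epsilon(G(x)-1)-k\le T_j$, and so $G(x)\le L_j$. For $j\le j_0$ this is at most $Ck$. Next, let $\tilde G$ be given by Lemma~\ref{lem:decouple} for the schedule induced on the third family. Then $\theta_3(G(x)-1)-k\le(1+\epsilon)\tilde G(x)+Ck$. The two bounds together imply
\[
G(x)\le\frac{1+\epsilon}{\theta_3}\min\{\tilde G(x),L_j\}+Ck .
\]
We have $(s+t)^\rho\le(1+\epsilon)s^\rho+Ct^\rho$ for $s,t\ge0$, and every $x\notin\cW$ exceeds $K$. Hence \eqref{eq:decouple} yields
\begin{equation}\label{eq:outside}
\sum_{x\notin\cW}p_xG(x)^\rho\le\frac{(1+\epsilon)^{1+\rho}(1+4\epsilon)}{\theta_3^\rho}\,\sR_\rho+Ck^\rho F(K).
\end{equation}

\emph{Passwords in $\cW$.} For $x\in\cW$, the set $\cV_x=\{y\in\cW:G(y)\ge G(x)\}$ is sparse, and none of its elements is delivered before step $G(x)$. Lemmas~\ref{lem:sparse} and \ref{lem:merge} give
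\begin{equation}\label{eq:inside}
G(x)\le\frac{k\mu_{\cV_x}+(c\epsilon k+C)(1+\mu_{\cV_x})}{\theta_1}.
\end{equation}
The sets $\cV_x$ are nested, and the intervals $I_x=(P(\cV_x)-p_x,\,P(\cV_x)]$ are disjoint subintervals of $(0,1]$.

\emph{Upper bound in Theorem~\ref{thm:moments}.} Take $\theta_1=\epsilon$ and $\theta_3=1-2\epsilon$. For $u\in I_x$ we have $\mu_{\cV_x}\le\mu(u)$. So by \eqref{eq:inside}, the passwords in $\cW$ contribute at most $Ck^\rho\int_0^1(1+\mu)^\rho du$. For every integer $t\ge1$ we have $\mu(u)\le t+F(t)/u$, so the set where $\mu>2t$ has measure at most $F(t)/t$. Consequently
\[
\int_0^1(1+\mu)^\rho du\le3^\rho+\sum_{t\ge1}\big((2t+3)^\rho-(2t+1)^\rho\big)\frac{F(t)}t\le C\Psi_\rho .
\]
Add \eqref{eq:outside} and use $F(K)\le2\Psi_\rho$. The coefficient of $\sR_\rho$ tends to $1$ as $\epsilon\to0$, so the theorem follows on renaming $\epsilon$.

\emph{Upper bound in Theorem~\ref{thm:main}.} Let $\rho=1$. If $y\notin\cV_x$, then $I_x\subseteq(0,1-p_y]$. Exchanging the sums, we find that for every schedule
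\begin{equation}\label{eq:entropy}
\sum_{x\in\cW}p_x\mu_{\cV_x}=\sum_yp_y\sum_{x\in\cW:\,y\notin\cV_x}\frac{p_x}{P(\cV_x)+p_y}\le\sum_yp_y\int_0^{1-p_y}\frac{du}{u+p_y}=H .
\end{equation}
Since $1+H\le3H$, the bounds \eqref{eq:outside}--\eqref{eq:entropy} give
\[
\bE\{G(X)\}\le(1+3c\epsilon)\frac{kH}{\theta_1}+(1+\epsilon)^2(1+4\epsilon)\frac{\sR_1}{\theta_3}+CH+CkF(K).
\]
The last two terms are of lower order. The geometric distribution maximizes entropy for a given mean, so $H\le1+\log\bE\{X\}\le1+\log\sR_1$. Thus $CH\le\epsilon\sR_1+C'$, with $C'$ depending only on $\epsilon$. Also $p_x\le1/x$, so $F(K)\log(K+1)\le H$. As $K\ge\epsilon^2k$, the term $CkF(K)$ is at most $\epsilon kH$ once $k$ exceeds a constant depending on $\epsilon$, and it is bounded by such a constant otherwise.

Finally, put $s=\sqrt{kH}+\sqrt{\sR_1}$ and choose
\[
\theta_1=\epsilon+(1-3\epsilon)\frac{\sqrt{kH}}s,\qquad\theta_3=\epsilon+(1-3\epsilon)\frac{\sqrt{\sR_1}}s .
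\]
Then $kH/\theta_1+\sR_1/\theta_3\le s^2/(1-3\epsilon)$. Renaming $\epsilon$ completes the proof.
\end{proof}

For long strings, the theorems locate the botnet size at which randomization begins to matter.

\begin{corollary}\label{cor:exponent}
In the i.i.d.\ setting with $k=\lceil e^{nr}\rceil$ agents, for every $\rho>0$ we have $\sA_\rho\doteq\sD_\rho\doteq e^{nE_\rho(r)}$, where
\[
E_\rho(r)=\max\Big\{\rho H_{\frac1{1+\rho}}(Y),\ \rho r+[\rho-1]_+H_{\frac1\rho}(Y)\Big\}.
\]
In particular, deterministic lists attain the synchronized exponent if and only if
\[
r\le H_{\frac1{1+\rho}}(Y)-\Big[1-\frac1\rho\Big]_+H_{\frac1\rho}(Y).
\]
\end{corollary}

\begin{proof}
The exponent of $\sR_\rho$ is $\rho H_{1/(1+\rho)}(Y)$, by \eqref{eq:chain} and \eqref{eq:iid}. For $\rho\le1$ we have $1/2\le\Psi_\rho\le1+\log N$. For $\rho>1$, the quantity $\Psi_\rho=\bE\{\sum_{1\le t<X}t^{\rho-2}\}$ is within constant factors of $\bE\{X^{\rho-1}\}$, whose exponent is $(\rho-1)H_{1/\rho}(Y)$. Apply Theorem~\ref{thm:moments}.
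\end{proof}

The threshold is always positive, since R\'enyi entropy is nonincreasing in its order. For $\rho=1$ it is $H_{1/2}(Y)$. On the exponential scale, the botnet may thus have as many agents as the synchronized attack has guesses on average.

\begin{remark}[The untilted distribution]
Independent guessing from $P$ itself is a poor strategy, with expected cost $N$ \cite{SHBCM}. Nevertheless, the lists responsible for the slope $H$ in \eqref{eq:slope} are drawn from $P$, with no tilt, but without replacement. Tilting serves the term $\sR_1$, and the untilted distribution serves the term $kH$.
\end{remark}

\section{Explicit Lists and a Limited Number of Guesses}\label{sec:budget}

The lists of Section~\ref{sec:attack} are tailored to the distribution and the moment, and we only proved that they exist. We now give explicit lists and bound their probability of failure for all budgets at once. The relevant function is
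\[
\Phi(J)=F(J)+\frac kJ\,F\Big(\frac Jk\Big),\qquad J\ge1 .
\]
Its first term is the failure probability of a synchronized attack. Its second term reflects a scheduler that withholds a fraction $k/J$ of the passwords, so that each agent makes about $J/k$ guesses before it is blocked.

\begin{theorem}\label{thm:explicit}
For all $N\ge16$ and $k\ge1$ there are deterministic lists of ranks, depending only on $N$ and $k$, whose $i$-th entries are computable in time polynomial in $\log(Nki)$, and which have the following property. For some $\lambda=\exp(O((\log\log N)^3))$, every distribution with $p_1\ge\dots\ge p_N$, every schedule and every $J\ge1$,
\[
\Pr\{G(X)>\lambda J\}\le\Phi(J).
\]
Conversely, under the adaptive scheduler of Lemma~\ref{lem:tail}, every randomized strategy satisfies
\[
\Pr\{G(X)>J/16\}\ge\Phi(J)/5\qquad\text{for all }J\ge2k .
\]
\end{theorem}

The idea is to place the agents at the vertices of a Ramanujan graph and to hash the passwords to the same vertices. Each agent then guesses the passwords in growing balls around itself.

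\begin{proof}
For the converse, take $d=1$ and $t=\lfloor J/(2k)\rfloor\ge J/(4k)$ in Lemma~\ref{lem:tail}. This bounds the probability below by $\frac k{4J}F(J/k)$. It is also at least $F(J)$, and hence at least $\Phi(J)/5$.

\emph{Construction.} Let $n_0=\lfloor\log_2N\rfloor+1$. For $0\le m<n_0$, identify the range $\cI_m=\{2^m,\dots,2^{m+1}-1\}$ with $\bF_2^m$, and put $\kappa=\min\{m,\lfloor\log_2k\rfloor\}$. Take the cubic graph of Lemma~\ref{lem:graph}, which has $v$ vertices with $2^\kappa\le v\le c_12^\kappa$. Identify $\bF_2^\kappa$ with its first $2^\kappa$ vertices, and place agent $a$ at vertex $a\bmod v$. Each vertex holds at most $2k/2^\kappa$ agents. Take also the family of at most $\gamma$ surjective linear maps $h:\bF_2^m\to\bF_2^\kappa$ from Lemma~\ref{lem:hash}.

Each list consists of the stages $i=0,\dots,n_0-1$, followed by dummy guesses equal to $1$. In stage $i$, the agent does the following for each $m$.
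\begin{itemize}
\item If $m\le i$, it guesses all of $\cI_m$.
\item If $m>i$ and $\ell=i-m+\kappa\ge0$, then for each $h$ it guesses every $x\in\cI_m$ such that $h(x)$ is within distance $\ell$ of its own vertex.
\end{itemize}
In the second case, the guesses are indexed by a map $h$, a non-backtracking walk of length at most $\ell$, and an element of a fiber of $h$. There are at most $\gamma\cdot3\cdot2^\ell\cdot2^{m-\kappa}=3\gamma2^i$ indices. Walks that end outside $\bF_2^\kappa$, and ranks above $N$, produce dummy guesses. We pad the portion for each $m$ to exactly $3\gamma2^i$ entries, so that stage $i$ has $S2^i$ entries, where $S=3\gamma n_0$. An entry is computed by following one walk and solving one linear system.

\emph{Coverage.} Put $\lambda_1=16c_1^2\gamma$ and $\lambda_0=S+4Sn_0\lambda_1$. Suppose that $T\ge k$ and that at least $\lambda_0T$ guesses have been delivered. We claim that, whenever $M=2^m\le T$, the set $\cU$ of undelivered passwords in $\cI_m$ satisfies
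\begin{equation}\label{eq:cover}
|\cU|\le kM/T .
\end{equation}
Assume that $\cU$ is nonempty, so that no agent has completed stage $m$. Let $s_i$ be the number of agents whose last completed stage is $i$. Each of them has delivered fewer than $4S2^i$ guesses, and an agent with no completed stage has delivered fewer than $S$. Thus $\lambda_0T\le Sk+4S\sum_is_i2^i$, and there is $i<m$ with
\[
s_i2^i\ge\lambda_1T .
\]
The radius $\ell=i-m+\kappa$ is nonnegative. This is clear if $\kappa=m$. Otherwise $2^\kappa>k/2\ge s_i/2$, and so $2^\ell>s_i2^i/(2M)\ge1$.

These $s_i$ agents occupy at least $s_i2^\kappa/(2k)$ vertices. For each $h$, the set $h(\cU)$ is at distance more than $\ell$ from all of these vertices. Lemma~\ref{lem:graph} gives
\[
|h(\cU)|\le\frac{4c_1^24^\kappa}{2^\ell}\cdot\frac{2k}{s_i2^\kappa}=\frac{8c_1^2kM}{s_i2^i}\le\frac{kM}{2\gamma T}.
\]
By Lemma~\ref{lem:hash}, $\min\{|\cU|,2^\kappa\}\le kM/(2T)$. If $\kappa=m$, the minimum equals $|\cU|$. Otherwise $2^\kappa>k/2\ge kM/(2T)$, and the minimum again equals $|\cU|$. This proves \eqref{eq:cover}.

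\emph{Failure probability.} If $J<k$, then $\Phi(J)\ge1$ and there is nothing to prove. Otherwise take $T=2J$ and $\lambda=2\lambda_0+1$. The ranges with $M>T$ have total probability at most $F(J)$. By \eqref{eq:cover}, those with $M<T/k$ have been delivered completely. Each remaining range contributes at most
\[
\frac{kM}T\,p_M\le\frac kJ\Pr\{M/2<X\le M\}.
\]
These events are disjoint and imply $X>J/k$. So the contributions sum to at most $(k/J)F(J/k)$.
\end{proof}

In the i.i.d.\ setting, $\lambda=e^{o(n)}$. Given the order of the polynomially many type classes, a rank is converted to a string in polynomial time by enumerative coding \cite{Cover}. Each guess therefore takes time polynomial in $n$. Define
\[
\Lambda(\alpha)=\min\{D(Q\|P_Y):H(Q)\ge\alpha\},
\]
where $D$ is the relative entropy, and $\Lambda(\alpha)=\infty$ for $\alpha>\log|\cY|$. It is known that $-n^{-1}\log F(e^{n\alpha+o(n)})\to\Lambda(\alpha)$ for $\alpha\ne\log|\cY|$ \cite{ArikanMerhav,ChristiansenDuffy}.

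\begin{corollary}\label{cor:failure}
In the i.i.d.\ setting, allow $e^{n\alpha}$ guesses, where $\alpha\ge0$ and neither $\alpha$ nor $\alpha-r$ equals $\log|\cY|$. The best exponent of decay of the failure probability is
\[
\min\big\{\Lambda(\alpha),\ [\alpha-r]_++\Lambda([\alpha-r]_+)\big\},
\]
both for deterministic lists under the worst schedule and for randomized lists under the worst adaptive scheduler. The lists of Theorem~\ref{thm:explicit} attain it.
\end{corollary}

\begin{proof}
For $\alpha>r$ and large $n$, the optimal failure probability lies between $\Phi(16e^{n\alpha})/5$ and $\Phi(e^{n\alpha}/\lambda)$. Both have the stated exponent. For $\alpha\le r$ it is at least $\Phi(16k)/5\ge F(16)/80$, which stays bounded away from zero.
\end{proof}

We end with the attack on several accounts proposed in \cite[Sec.~V]{SHBCM}. There are $V$ accounts, the lists consist of account--password pairs and are fixed before the attack, and $G_{U,V}$ is the number of guesses delivered until $U$ passwords have been found.

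\begin{corollary}[Several accounts]\label{cor:multi}
In the i.i.d.\ setting, let $1\le U\le V$ be fixed, let the $V$ passwords be independent with the same distribution, and put $d=V-U+1$. For every $\rho>0$, the optimal exponent of $\bE\{G_{U,V}^\rho\}$ is
\[
d\,E_{\rho/d}(r)=\max\Big\{\rho H_{\frac d{d+\rho}}(Y),\ \rho r+[\rho-d]_+H_{\frac d\rho}(Y)\Big\},
\]
both for deterministic lists under the worst schedule and for randomized lists under the worst adaptive scheduler. It is attained, for all $U$ and $\rho$ at once, by sending each entry of the lists of Theorem~\ref{thm:explicit} to the $V$ accounts in turn.
\end{corollary}

\begin{proof}
For $s>0$ let $M_s=\sup_{J\ge1}J^s\min\{1,\Phi(J)\}$. Taking $J=k$ shows that $M_s\ge k^s/2$.

With the stated lists, every account has received at least $t/V-k$ guesses after $t$ steps, and these follow a schedule for the single-account lists. The attack is unfinished only if at least $d$ passwords are missing. By independence,
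\[
\Pr\{G_{U,V}>V(\lambda J+k+1)\}\le\binom Vd\min\{1,\Phi(J)\}^d .
\]
Since $\Phi(J)=0$ for $J\ge kN$, a sum over $O(n)$ dyadic values of $J$ gives $\bE\{G_{U,V}^\rho\}\le e^{o(n)}M_{\rho/d}^d$.

For the converse, fix $d$ accounts. At least one of them must be breached, so $\Pr\{G_{U,V}>J\}\ge F(J)^d$. For $J\ge2dk$, Lemma~\ref{lem:tail} with $t=\lfloor J/(2dk)\rfloor$ also gives
\[
\Pr\Big\{G_{U,V}>\frac J{16d}\Big\}\ge\frac12\Big(\frac k{2J}F(J/k)\Big)^d .
\]
Hence $\bE\{G_{U,V}^\rho\}$ is at least a constant times $\sup_{J\ge2dk}J^\rho\Phi(J)^d$. Smaller values of $J$ contribute at most $(2dk)^\rho$ to $M_{\rho/d}^d$. This is at most a constant times the value at $J=2dk$, because $\Phi(2dk)\ge F(2d)/(2d)$ and $F(2d)\to1$.

The optimum is therefore $\doteq M_{\rho/d}^d$ in both models. The case $U=V=1$, together with Corollary~\ref{cor:exponent}, shows that $M_s\doteq e^{nE_s(r)}$ for every $s>0$.
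\end{proof}

The first term of the maximum is the exponent of the synchronized attack found in \cite{Multi}. For $\rho=1$, asynchrony and determinism together cost nothing in the exponent as long as $r\le H_{d/(d+1)}(Y)$.

\section{Conclusion}

When each agent's guesses arrive in order, the optimal expected cost of a deterministic asynchronous attack has the order of the randomized cost plus $kH$. Randomization is thus dispensable until the botnet is very large, and beyond that point its advantage depends on the scheduler not reading the guesses. For a defender, this limits what can be gained by answering queries in a clever password-independent order. Such a policy can force about $H$ guesses per bot, but it changes the optimal expected cost only by a factor $1+o(1)$ when $kH\ll\sR_1$.

Some questions remain. We have not found the leading constant when $kH$ and $\sR_1$ are comparable, nor the exact slope within the interval \eqref{eq:slope}. It would also be of interest to construct explicit lists that match Theorem~\ref{thm:main} up to a constant factor.

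\appendices
\section{Additional Lemmas}

\begin{lemma}[Merging]\label{lem:merge}
Let $\theta_1,\theta_2,\theta_3>0$ sum to $1$. Three lists can be merged, preserving the order of each, so that for all integers $s\ge0$:
\begin{enumerate}
\item entry $s+1$ of the first list is preceded by at most $s/\theta_1$ entries;
\item for $i=2,3$, the first $s$ merged entries include at least $\theta_is-1$ entries of list $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give entry $j$ of the first list the key $(j-1)/\theta_1$, and entry $j$ of list $i\in\{2,3\}$ the key $j/\theta_i$. Sort all entries by key. At most $z+1$ entries have a key at most $z$, which proves the first claim. For the same reason, merged entry $s+1$ has a key at least $s$. So all entries with a key below $s$ are among the first $s$, and list $i$ has at least $\theta_is-1$ of them.
\end{proof}

The next lemma uses Morgenstern's graphs \cite{Morgenstern}. For every even $g\ge4$, he constructs a $3$-regular Cayley graph of $\mathrm{PSL}_2(\bF_{2^g})$, on $2^{3g}-2^g$ vertices, whose eigenvalues other than the simple eigenvalue $3$ lie in $[-2\sqrt2,2\sqrt2]$. The generators are explicit $2\times2$ matrices, so neighbors are computable in time polynomial in $g$. The proof is the standard Chebyshev polynomial argument used for diameter bounds in \cite{LPS}.

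\begin{lemma}\label{lem:graph}
There is an absolute constant $c_1$ such that, for every integer $\kappa\ge0$, one of these graphs has $v$ vertices with $2^\kappa\le v\le c_12^\kappa$. In this graph, any two vertex sets $\cA$ and $\cB$ at distance more than $\ell$ satisfy $|\cA||\cB|\le4v^22^{-\ell}$.
\end{lemma}

\begin{proof}
The sizes of consecutive graphs have a bounded ratio, which gives the first claim. Let $\Gamma$ be the adjacency matrix and $\mathsf T_\ell$ the Chebyshev polynomial of degree $\ell$. We have $|\mathsf T_\ell|\le1$ on $[-1,1]$, and $\mathsf T_\ell(3/(2\sqrt2))=(2^{\ell/2}+2^{-\ell/2})/2$. No walk of length at most $\ell$ joins the two sets, so
\[
0=\mathbf 1_\cA^{\top}\,\mathsf T_\ell\Big(\frac\Gamma{2\sqrt2}\Big)\mathbf 1_\cB\ge\frac{2^{\ell/2}}2\cdot\frac{|\cA||\cB|}v-\sqrt{|\cA||\cB|}.\qedhere
\]
\end{proof}

The last lemma uses Trevisan's extractor \cite{Trevisan}, built on a linear code, with the parameters of Raz, Reingold and Vadhan \cite{RRV}. We need it in the following form. For $b\le m\le n_0$ there is a family of $\exp(O(\log^3n_0))$ linear maps $\bF_2^m\to\bF_2^w$, one for each seed, where $b-O(\log^3n_0)\le w\le b$. Each map is computable from its seed in time polynomial in $n_0$. For an input uniform on any set of at least $2^b$ points, the total variation distance of the output from uniform, averaged over the seed, is at most $1/2$.

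\begin{lemma}\label{lem:hash}
For $n_0\ge5$ there is an integer $\gamma=\exp(O(\log^3n_0))$ with the following property. For all $0\le\kappa\le m\le n_0$ there is a family of at most $\gamma$ surjective linear maps $h:\bF_2^m\to\bF_2^\kappa$, each computable from its index in time polynomial in $n_0$, such that
\[
\max_h|h(\cU)|\ge\frac{\min\{|\cU|,2^\kappa\}}\gamma\qquad\text{for every }\cU\subseteq\bF_2^m .
\]
\end{lemma}

\begin{proof}
Take all the maps above for $b=0,\dots,\kappa$. Each has rank at most $\kappa$. Extend its row space to a space of dimension $\kappa$, and let the rows of $h$ be a basis of that space. Then $h$ is surjective, and the original map factors through $h$, so images under $h$ are no smaller. For nonempty $\cU$, take $b=\min\{\kappa,\lfloor\log_2|\cU|\rfloor\}$. For some seed the output is within distance $1/2$ of uniform, so the image has at least $2^{w-1}$ elements. Since $2^b\ge\min\{|\cU|,2^\kappa\}/2$, the claim follows.
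\end{proof}

\end{document}
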